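\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ul}{\underline{\lambda}}

\title{A short proof of exponential stabilization in $L^p$ and $W^{1,p}$ norms
for linear parabolic PDEs with reaction coefficient $c_1(x)+c_2(t)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Chen, Zheng and Zhu on the
backstepping control of a 1-D parabolic equation with a bounded $C^1$ reaction
coefficient $c_1(x)+c_2(t)$ and a Volterra term with $C^1$ kernel. For compatible
initial data of class $C^{2+\beta}$, the closed loop has a unique classical
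solution, which decays exponentially and depends continuously on the data in
$L^p$ and $W^{1,p}$ for every $p\in[1,+\infty]$. One Duhamel formula gives
existence, regularity and both estimates for the target system, and one
contraction gives the control kernel. The decay rate is that of the original
theorem, and the constants are explicit and independent of $p$. One clause of
the original statement has to be corrected: the $W^{1,p}$ constant cannot depend
only on $p$ and the backstepping kernels. Ours also contains
$(\max c_1-\min c_1)^{1/2}$, and an example shows that this order of growth is
necessary.
\end{abstract}

\noindent\textit{Key words:} backstepping; exponential stability; continuous
dependence; Duhamel's formula; parabolic PDEs.

\section{Introduction}

Backstepping stabilizes a parabolic equation from the boundary by conjugating it,
through a Volterra operator, to a target system that is easier to analyze
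\cite{KS,Liu,SK04}. Two things must then be proved: that the kernel of the
operator exists, and that the target system has the required stability. When the
reaction coefficient varies in time, the usual designs lead to time-dependent
kernels, whose construction calls for Gevrey-type assumptions \cite{MK,SK05}.

Chen, Zheng and Zhu \cite{CZZ} avoid such assumptions for coefficients of the
form $c_1(x)+c_2(t)$ by keeping the time dependence in the target system. Their
main theorem asserts well-posedness, exponential decay and continuous dependence
in $L^p$ and $W^{1,p}$, $1\le p\le+\infty$. They construct the kernel by
successive approximations, with separate inductions for existence and uniqueness,
and invert the transformation with a second kernel equation. Well-posedness is
taken from the quasilinear theory in \cite[Chap.~V]{LSU}. The decay estimates
come from smooth approximations of Lyapunov functionals, followed by one limit in
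the smoothing parameter and, for $p=+\infty$, another in $p$.

The same authors later applied the approximative Lyapunov method to a wider class
of coefficients, which we do not treat. In that result, as restated in
\cite[Theorem~2]{CZZ2}, the $W^{1,p}$ rate is half of the $L^p$ rate and the
constant depends on $c_x$. Related work includes input-to-state stabilization in
$L^\infty$ with time-invariant kernels \cite{BZZ}, and $L^p$ estimates for
backstepping with constant coefficients by monotonicity methods \cite{MKK}.

The purpose of this paper is to prove the theorem of \cite{CZZ} by simpler means.
\begin{itemize}
\item A scalar factor turns the target system into $v_t=v_{xx}+q(x)v$ with
$0\le q\le m$, in such a way that growth like $e^{mt}$ corresponds to the desired
decay. The triangle inequality in Duhamel's formula is then precise enough, and
it treats all $p$ at once.
\item The same formula, applied to $v_t$, gives existence and regularity without
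any appeal to parabolic existence theory.
\item After reflection in $y=0$, the kernel equation is a fixed point problem for
one double integral, which is a contraction in a weighted norm. The
transformation is inverted by a Neumann series.
\end{itemize}
Thus Lyapunov functionals, the two limits, the two inductions and the second
kernel equation all disappear. The argument also repairs a gap in the $W^{1,p}$
estimate of \cite{CZZ}; see Remark~\ref{rem:constant}.

The feedback law and the Volterra transformation are those of \cite{CZZ}, which
builds on \cite{Liu,SK04,SK05}. The tools are classical. Integrating factors,
reflection, and smoothing estimates in Duhamel's formula are textbook devices
(see \cite{Henry} for the last). Integration over a characteristic rectangle is
the usual construction of transmutation kernels \cite{Mar}. Exponentially
weighted norms go back to Bielecki \cite{Bie}, and fixed point arguments are
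standard for the backstepping kernels of hyperbolic systems \cite{HO}. Our
contribution is the short proof obtained by combining these tools, together with
the corrected constant.

Section~\ref{sec2} states the theorem and reduces it to the target system, which
is solved in Section~\ref{sec3}. Section~\ref{sec4} constructs the kernel and
Section~\ref{sec5} completes the proof. Section~\ref{sec6} concludes, and the
Appendix contains the example.

\paragraph{Notation.}
We write $C^j:=C^j([0,1])$, $Q_T:=[0,1]\times[0,T]$, $v[t]:=v(\cdot,t)$ and
$\|g\|_p:=\|g\|_{L^p(0,1)}$. The norm $\|g\|_{1,p}$ of $W^{1,p}(0,1)$ may be any
of the usual ones; we use only that it lies between the maximum and the sum of
$\|g\|_p$ and $\|g'\|_p$.

Fix $\beta\in(0,1)$, and let $[g]_\beta$ be the H\"older seminorm. As in
\cite[Chap.~I]{LSU}, $\Hh^{2+\beta}([0,1])$ consists of the $g\in C^2$ with
$[g'']_\beta<\infty$, and $\Hh^{\beta,\beta/2}(Q_T)$ of the functions that are
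uniformly $\beta$-H\"older in $x$ and $\frac\beta2$-H\"older in $t$. A function
$w\in C^1(Q_T)$ belongs to $\Hh^{2+\beta,1+\beta/2}(Q_T)$ if
$w_t,w_{xx}\in\Hh^{\beta,\beta/2}(Q_T)$ and $w_x$ is uniformly
$\frac{1+\beta}2$-H\"older in $t$. A \emph{classical solution} is continuous on
$[0,1]\times[0,\infty)$ and has $w_t,w_x,w_{xx}$ continuous on
$[0,1]\times(0,\infty)$.

\section{Problem Setting, Main Result and Technical Line}\label{sec2}

\subsection{Problem Setting and Main Result}

Let $f\in C^1([0,1]^2)$, and let $c(x,t)=c_1(x)+c_2(t)$ be bounded and of class
$C^1$ on $[0,1]\times[0,\infty)$. With $(Fg)(x):=\int_0^xf(x,y)g(y)\dd y$, the
plant is
\begin{equation}\label{plant}
\begin{aligned}
&w_t=w_{xx}+cw+Fw \quad\text{in }(0,1)\times(0,\infty),\\
&w_x(0,t)=0,\qquad w_x(1,t)=U(t),\qquad w[0]=w_0 .
\end{aligned}
\end{equation}
Choose any $\lambda_0>\sup c$ and put
\[
\ul:=\inf(\lambda_0-c)>0,\qquad m:=\max c_1-\min c_1,\qquad
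\mu(x,y):=\lambda_0-c_1(x)+c_1(y).
\]
On $D:=\{0\le y\le x\le1\}$ consider the kernel problem
\begin{equation}\label{kernel}
\begin{aligned}
&k_{xx}-k_{yy}=\mu k+f+\int_y^xk(x,z)f(z,y)\dd z,\\
&k(x,x)=\tfrac12\lambda_0x,\qquad k_y(x,0)=0 .
\end{aligned}
\end{equation}
Proposition~\ref{prop:kernel} shows that it has exactly one solution
$k\in C^2(D)$. The feedback is
\begin{equation}\label{feedback}
U(t):=-k(1,1)w(1,t)-\int_0^1k_x(1,y)w(y,t)\dd y,
\end{equation}
and the set of admissible initial data is
\[
W_0:=\Big\{g\in\Hh^{2+\beta}([0,1]):\ g'(0)=0,\
g'(1)=-k(1,1)g(1)-\int_0^1k_x(1,y)g(y)\dd y\Big\}.
\]
Finally, set
\[
\kappa:=\max_D|k|+\max_D|k_x|,\qquad C_1:=(1+\kappa)e^{\kappa},\qquad
C_2:=(1+\kappa)\big(1+C_1+\sqrt m\big).
\]

\begin{theorem}\label{main}
Under the assumptions above, the closed loop \eqref{plant}, \eqref{feedback} has
the following properties for all $p\in[1,+\infty]$ and $T>0$.
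\begin{enumerate}
\item[(i)] For each $w_0\in W_0$ there is a unique classical solution $w$. It
satisfies $w\in\Hh^{2+\beta,1+\beta/2}(Q_T)$ and $w_{xt}\in L^2(Q_T)$.
\item[(ii)] For all $t\ge0$,
\[
\|w[t]\|_p\le C_1e^{-\ul t}\|w_0\|_p,\qquad
\|w[t]\|_{1,p}\le C_2e^{-\ul t}\|w_0\|_{1,p}.
\]
\item[(iii)] The solutions $w_1,w_2$ with data $w_{01},w_{02}\in W_0$ satisfy
\begin{align*}
\|w_1-w_2\|_{C([0,T];L^p(0,1))}&\le C_1\|w_{01}-w_{02}\|_p,\\
\|w_1-w_2\|_{C([0,T];W^{1,p}(0,1))}&\le C_2\|w_{01}-w_{02}\|_{1,p}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:constant}
The hypotheses, feedback, regularity and decay rate are those of
\cite[Theorem~2.1]{CZZ}. That theorem also says that $C_1$ and $C_2$ depend only
on $p$, $k$ and the inverse kernel $l$. Our $C_1$ depends on $k$ alone. For $C_2$
the clause is false as written: Proposition~\ref{prop:example} gives plants with
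$k=l=0$ for which $C_2$ must be of order at least $\sqrt m$. The cause is the
last integration by parts in \cite[(29)]{CZZ}, where the $x$-derivative of
$\lambda_0-c$ is omitted. This is the only assertion of the original theorem that
we change.

For a fixed $f$ and $\lambda_0\ne0$, our $C_2$ is in fact determined by $k$.
Indeed, $k\neq0$ near $(x,x)$ for $x>0$, so \eqref{kernel} determines $\mu$
there, hence $c_1'(x)=\mu_y(x,x)$, and hence $m$.
\end{remark}

\subsection{Technical Line}\label{sec22}

\textbf{Step 1: reduction to an autonomous target system.}
Let $(Kg)(x):=\int_0^xk(x,y)g(y)\dd y$ and $S:=I+K$. For continuous $g$,
\begin{equation}\label{dK}
(Kg)'(x)=k(x,x)g(x)+\int_0^xk_x(x,y)g(y)\dd y .
\end{equation}
Let $g\in C^2$ with $g'(0)=0$. Differentiate \eqref{dK} once more and integrate
$K(g'')$ by parts twice. By \eqref{kernel} and Fubini's theorem,
\begin{align*}
(Kg)''-K(g'')&=\lambda_0g+\int_0^x(k_{xx}-k_{yy})(x,y)g(y)\dd y\\
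&=\lambda_0g+(\lambda_0-c_1)Kg+K(c_1g)+SFg,
\end{align*}
that is,
\begin{equation}\label{intertwine}
(Sg)''=S(g''+c_1g+Fg)+(\lambda_0-c_1)Sg .
\end{equation}
Now define
\[
q:=c_1-\min c_1,\qquad \gamma(t):=\lambda_0-\min c_1-c_2(t),\qquad
\Gamma(t):=\int_0^t\gamma(s)\dd s,
\]
so that
\begin{equation}\label{shift}
0\le q\le m,\qquad \Gamma(t)\ge(m+\ul)t .
\end{equation}
The change of unknown is
\begin{equation}\label{change}
v[t]:=e^{\Gamma(t)}Sw[t].
\end{equation}
By \eqref{dK}, the boundary conditions of the closed loop are equivalent to
$v_x(0,t)=v_x(1,t)=0$. When they hold, \eqref{intertwine} and the identity
$\lambda_0-c_1+q=\gamma+c_2$ give
\[
v_t-v_{xx}-qv=e^{\Gamma}S(w_t-w_{xx}-cw-Fw).
\]
By Proposition~\ref{prop:inverse}, $S$ is an isomorphism of $C^0$ and of $C^2$.
Hence $w$ is a classical solution of the closed loop if and only if $v$ is a
classical solution of
\begin{equation}\label{target}
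v_t=v_{xx}+q(x)v,\qquad v_x(0,t)=v_x(1,t)=0,\qquad v[0]=v_0,
\end{equation}
with $v_0=Sw_0$. Moreover, if $w_0\in W_0$, then \eqref{dK} and
\eqref{intertwine} show that $v_0$ lies in
\[
V_0:=\{g\in\Hh^{2+\beta}([0,1]):\ g'(0)=g'(1)=0\}.
\]

\medskip\noindent\textbf{Step 2: analysis of the target system.}
We solve \eqref{target} and show that $v$ and $v_x$ grow at most like $e^{mt}$
(Section~\ref{sec3}).

\medskip\noindent\textbf{Step 3: return to the plant.}
We construct $k$ and $S^{-1}$ (Section~\ref{sec4}) and undo \eqref{change}. By
\eqref{shift}, this turns $e^{mt}$ into $e^{-\ul t}$ (Section~\ref{sec5}).

\section{Well-posedness and Stability of the Target System}\label{sec3}

\begin{proposition}\label{prop:target}
Let $q\in C^1$ with $0\le q\le m$, and let $v_0\in V_0$.
\begin{enumerate}
\item[(i)] Problem \eqref{target} has a unique classical solution $v$. For every
$T>0$, it satisfies $v\in C([0,T];C^2)$, $v_t\in\Hh^{\beta,\beta/2}(Q_T)$ and
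$v_{xt}\in L^2(Q_T)$.
\item[(ii)] For all $p\in[1,+\infty]$ and $t\ge0$,
\begin{equation}\label{est}
\|v[t]\|_p\le e^{mt}\|v_0\|_p,\qquad
\|v_x[t]\|_p\le\|v_0'\|_p+\sqrt m\,e^{mt}\|v_0\|_p .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Extend all functions of $x$ to even $2$-periodic functions on $\R$. Then $q$ is
Lipschitz, $v_0\in C^2(\R)$ and $[v_0'']_\beta<\infty$. Let $H_t$ be convolution
with $G_t(x):=(4\pi t)^{-1/2}e^{-x^2/(4t)}$, and $H_0:=I$. This semigroup
preserves evenness and periodicity. Since $\int G_t=1$ and
$\int|G_t'|=2G_t(0)=(\pi t)^{-1/2}$, Minkowski's inequality over one period gives
\begin{equation}\label{heat}
\|H_tg\|_p\le\|g\|_p,\qquad \|(H_tg)'\|_p\le(\pi t)^{-1/2}\|g\|_p ,
\end{equation}
and $\|(H_tg)'\|_p\le\|g'\|_p$ if $g\in C^1(\R)$.

A classical solution of \eqref{target} extends to a periodic classical solution
on $\R$, so it satisfies Duhamel's formula
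\begin{equation}\label{duhamel}
v[t]=H_tv_0+\int_0^tH_s\big(qv[t-s]\big)\dd s .
\end{equation}
For any continuous datum, \eqref{duhamel} has exactly one continuous even
$2$-periodic solution. Indeed, for $\sigma>m$ the right side is a contraction,
with ratio $m/\sigma$, in the norm $\sup_{t\le T}e^{-\sigma t}\|v[t]\|_\infty$,
whatever $T$ is. In particular, classical solutions are unique.

\smallskip\noindent\emph{Estimates.}
By \eqref{heat} and \eqref{duhamel},
$\|v[t]\|_p\le\|v_0\|_p+m\int_0^t\|v[s]\|_p\dd s$, and Gronwall's inequality
gives the first bound in \eqref{est}. Differentiating \eqref{duhamel} in $x$ and
inserting that bound, we get
\[
\|v_x[t]\|_p\le\|v_0'\|_p+e^{mt}\|v_0\|_p\int_0^t\frac{me^{-ms}}{\sqrt{\pi s}}\dd s .
\]
The integral over $(0,\infty)$ equals $\sqrt m$, which proves (ii).

\smallskip\noindent\emph{Existence.}
Let $z$ solve \eqref{duhamel} with the datum $z_0:=v_0''+qv_0$, and set
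$v[t]:=v_0+\int_0^tz[r]\dd r$. Integrate the equation for $z$ in time, using
$\int_0^tH_rv_0''\dd r=H_tv_0-v_0$ and Fubini's theorem. The result is
\eqref{duhamel} for $v$. By the semigroup law,
\begin{equation}\label{restart}
v[t+\delta]-v[t]=(H_\delta-I)v[t]+\int_0^\delta H_s\big(qv[t+\delta-s]\big)\dd s ,
\end{equation}
and the same identity holds for $z$. Divide \eqref{restart} by $\delta$ and let
$\delta\downarrow0$. Then $\delta^{-1}(H_\delta-I)v[t]$ tends uniformly to
$z[t]-qv[t]$, and it tends to $v_{xx}[t]$ in the sense of distributions. Hence
$v_{xx}=z-qv=v_t-qv$ is continuous, and $v\in C([0,T];C^2)$. The boundary
conditions hold because $v[t]$ is even about $0$ and about $1$.

\smallskip\noindent\emph{Regularity of $v_t=z$.}
By \eqref{heat} with $p=\infty$, the integral term in the equation for $z$ has a
bounded $x$-derivative for $t\le T$. For the other term, we have
$[H_tz_0]_\beta\le[z_0]_\beta<\infty$, while
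$\frac{\mathrm d}{\mathrm dt}\|H_tz_0\|_2^2=-2\|(H_tz_0)'\|_2^2$ gives
$2\int_0^T\|(H_tz_0)'\|_2^2\dd t\le\|z_0\|_2^2$. Therefore $[z[t]]_\beta$ is
bounded on $[0,T]$ and $z_x\in L^2(Q_T)$. Finally,
\[
\|(H_\delta-I)z[t]\|_\infty\le[z[t]]_\beta\int_\R G_\delta(y)|y|^\beta\dd y
=O(\delta^{\beta/2}),
\]
so \eqref{restart} for $z$ shows that $z$ is $\frac\beta2$-H\"older in $t$.
\end{proof}

\section{Well-posedness and Regularity of the Kernel Function}\label{sec4}

\begin{proposition}\label{prop:kernel}
Problem \eqref{kernel} has a unique solution $k\in C^2(D)$.
\end{proposition}

\begin{proof}
Write $x=a+b$ and $y=a-b$. Then $D=\{0\le b\le a,\ a+b\le1\}$,
$\partial_x^2-\partial_y^2=\partial_a\partial_b$ and
$2\partial_y=\partial_a-\partial_b$. For $h\in C(D)$ define
\[
(Ph)(x,y):=\int_0^a\!\!\int_0^bh(r+s,|r-s|)\dd s\dd r .
\]
Its first derivatives are
\begin{align*}
\partial_aPh&=\int_0^bh(a+s,a-s)\dd s,\\
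\partial_bPh&=\int_0^bh(r+b,b-r)\dd r+\int_b^ah(r+b,r-b)\dd r .
\end{align*}
Thus $P$ maps $C^j(D)$ into $C^{j+1}(D)$ for $j=0,1$. For $h\in C^1(D)$, the same
formulas show that $g=Ph$ solves
\[
g_{ab}=h,\qquad g=0\ \text{ on } b=0,\qquad g_a=g_b\ \text{ on } a=b .
\]
It is the only $C^2$ solution: when $h=0$, the first two conditions give
$g_a\equiv0$, so $g$ depends on $b$ alone, and the third makes it constant, hence
zero.

Let $Bg:=\mu g+\int_y^xg(x,z)f(z,y)\dd z$. This operator preserves $C(D)$ and
$C^1(D)$. By the above, $k\in C^2(D)$ solves \eqref{kernel} if and only if
\begin{equation}\label{fixed}
k=\tfrac12\lambda_0x+Pf+PBk .
\end{equation}
A continuous solution of \eqref{fixed} is automatically in $C^1(D)$, and then in
$C^2(D)$. It therefore suffices to solve \eqref{fixed} uniquely in $C(D)$.

Put $M:=\max|\mu|+\max|f|$ and take $\sigma>\sqrt M$. If $|g|\le e^{\sigma x}$ on
$D$, then $|Bg|\le Me^{\sigma x}$, and so
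\[
|PBg|\le M\int_0^a\!\!\int_0^be^{\sigma(r+s)}\dd s\dd r\le M\sigma^{-2}e^{\sigma x}.
\]
Hence $PB$ is a contraction in the norm $\max_De^{-\sigma x}|g|$, and Banach's
fixed point theorem applies.
\end{proof}

\begin{proposition}\label{prop:inverse}
The operator $S=I+K$ is an isomorphism of $C^j$ for $j=0,1,2$. For $g\in C^0$ and
$p\in[1,+\infty]$,
\begin{equation}\label{bounds}
\|Kg\|_p\le\kappa\|g\|_p,\qquad \|(Kg)'\|_p\le\kappa\|g\|_p,\qquad
\|S^{-1}g\|_p\le e^\kappa\|g\|_p .
\end{equation}
\end{proposition}

\begin{proof}
The kernel of $K^n$ is bounded by $\kappa^n(x-y)^{n-1}/(n-1)!$, so Young's
inequality gives $\|K^ng\|_p\le\kappa^n\|g\|_p/n!$. This yields the first bound,
the convergence of $S^{-1}=\sum_{n\ge0}(-K)^n$ on $C^0$, and the third bound. The
second follows from \eqref{dK}, which also shows that $K$ is bounded from $C^j$
to $C^{j+1}$ for $j=0,1$. By the identity $S^{-1}=I-KS^{-1}$, the inverse is then
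bounded on $C^1$, and in turn on $C^2$.
\end{proof}

\section{Well-posedness and Stability of the Original System}\label{sec5}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) Let $v$ solve \eqref{target} with $v_0=Sw_0\in V_0$. By
Section~\ref{sec22} and Proposition~\ref{prop:target}, $w=e^{-\Gamma}S^{-1}v$ is
the unique classical solution of the closed loop, and
$w\in C([0,T];C^2)\cap C^1([0,T];C^0)$. Its time derivative is
\[
w_t=\zeta-KS^{-1}\zeta,\qquad \zeta:=e^{-\Gamma}(v_t-\gamma v).
\]
Since $\gamma$ is $C^1$, we have $\zeta\in\Hh^{\beta,\beta/2}(Q_T)$ and
$\zeta_x\in L^2(Q_T)$. The function $KS^{-1}\zeta$ has the same two properties,
because $KS^{-1}$ is bounded from $C^0$ to $C^1$. Hence
$w_t\in\Hh^{\beta,\beta/2}(Q_T)$ and $w_{xt}\in L^2(Q_T)$. As $cw+Fw$ is
Lipschitz on $Q_T$, equation \eqref{plant} gives
$w_{xx}\in\Hh^{\beta,\beta/2}(Q_T)$.

The remaining seminorm follows by interpolation. Let $d:=w[t+\delta]-w[t]$ with
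$0<\delta\le1$ and $t+\delta\le T$. We have just shown that
$[d]_\beta=O(\delta)$ and $\|d''\|_\infty=O(\delta^{\beta/2})$. Taylor's formula
with step $h=\sqrt\delta/2$, taken in a direction that stays in $[0,1]$, gives
\[
\|d'\|_\infty\le h^{\beta-1}[d]_\beta+h\|d''\|_\infty=O(\delta^{(1+\beta)/2}).
\]

(ii) By \eqref{bounds}, $\|v_0\|_p\le(1+\kappa)\|w_0\|_p$ and
$\|v_0'\|_p\le\|w_0'\|_p+\kappa\|w_0\|_p$. Together with \eqref{shift} and
\eqref{est}, this gives
\[
\|w[t]\|_p\le e^{\kappa}e^{-\Gamma(t)}\|v[t]\|_p
\le e^\kappa e^{-\ul t}\|v_0\|_p\le C_1e^{-\ul t}\|w_0\|_p .
\]
Differentiating $w=e^{-\Gamma}v-Kw$ in $x$, we obtain in the same way
\begin{align*}
\|w_x[t]\|_p&\le e^{-\Gamma(t)}\|v_x[t]\|_p+\kappa\|w[t]\|_p\\
&\le e^{-\ul t}\Big(\|w_0'\|_p+\big(\kappa+(1+\kappa)\sqrt m+\kappa C_1\big)\|w_0\|_p\Big).
\end{align*}
The sum of the two bounds is at most $C_2e^{-\ul t}\|w_0\|_{1,p}$.

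(iii) The closed loop is linear and $W_0$ is a vector space, so (ii) applies to
$w_1-w_2$.
\end{proof}

\section{Conclusion}\label{sec6}

For bounded $C^1$ reaction coefficients $c_1(x)+c_2(t)$, the theorem of
\cite{CZZ}, with the dependence of $C_2$ corrected, follows from the fixed point
equation \eqref{fixed} and Duhamel's formula \eqref{duhamel}. The range
$1\le p<2$ needs no special treatment, because $|v|^p$ is never differentiated.
The $W^{1,p}$ estimate keeps the full rate $\ul$, and its constant involves $c_1$
only through $k$ and $m$, because the spatial derivative falls on the Gaussian.
The separated form of $c$ is used in the reduction to \eqref{target}, and we make
no claim for general $c(x,t)$.

\appendix
\section{Appendix: Necessity of the Term $\sqrt m$}

This example is not used in the proof of Theorem~\ref{main}. For an integer
$n\ge1$ take
\[
f=0,\quad \lambda_0=0,\quad c_2=0,\quad c_1(x)=-1-n^2(1-\cos n\pi x),\quad w_0=1 .
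\]
Then $\sup c=-1<\lambda_0$, $\ul=1$ and $m=2n^2$. The kernel $k$ and the inverse
kernel $l$ of \cite[(17)]{CZZ} both vanish, so $U=0$ and $w_0\in W_0$. Denote the
solution by $w^{(n)}$.

\begin{proposition}\label{prop:example}
There is $\theta>0$ such that, for all $n\ge1$ and $p\in[1,+\infty]$,
\[
\sup_{t>0}\|w^{(n)}[t]\|_{1,p}\ge\theta\sqrt m\,\|w_0\|_{1,p}.
\]
Consequently, no constant $C_2$ depending only on $p$, $k$ and $l$ can satisfy
Theorem~\ref{main}(ii) or (iii) for all admissible plants, and the exponent of
$m$ in $C_2$ cannot be lowered.
\end{proposition}

\begin{proof}
Let $V:=e^tw^{(1)}$, extended evenly and $2$-periodically in $x$. It solves
$V_t=V_{xx}-(1-\cos\pi x)V$ with $V[0]=1$. Since $V_t(x,0)=\cos\pi x-1$ is not
constant, there is $t_0>0$ with $\|V_x[t_0]\|_1>0$. By scaling and uniqueness,
$w^{(n)}(x,t)=e^{-t}V(nx,n^2t)$. At $t=t_0/n^2$ we therefore have
\[
\|w^{(n)}[t]\|_{1,p}\ge\|w^{(n)}_x[t]\|_1
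=e^{-t}\int_0^n|V_x(y,t_0)|\dd y\ge ne^{-t_0}\|V_x[t_0]\|_1 .
\]
Since $n=\sqrt{m/2}$ and $\|w_0\|_{1,p}=1$, the claim follows.
\end{proof}

\end{document}
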